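# Why Pay for $k$? Optimal Consistency Bounds for Top-$k$ Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ *Learning-to-Defer* (L2D) sends each query to $k$ out of $N$ entities. For the logistic and exponential surrogates, the consistency bound of Montreuil et al. (2026a) has a square-root rate and a constant of order $k\sqrt N$. We improve both the constant and the rate. For the same surrogates, we find the exact leading constant for every $k$ and $N$. With $m=\min\{k,N-k\}$, it is of order $\sqrt m$ for the logistic loss and $\sqrt{m/N}$ for the exponential loss. We then give a convex, smooth, $k$-independent surrogate with a *linear* bound: the top-$k$ regrets, *summed over all $k$*, are at most twice the surrogate regret. Decoding is still done by sorting, and costs may be unbounded. The general linear bound of Cao et al. (2025) gives the constant $N$ for this target. For every weighting of the cardinalities, we prove that our constant is optimal over all convex surrogates on the scale of the target and all deterministic decoders. The upper bounds hold in both the one-stage and two-stage regimes.

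## 1 Introduction

An L2D system decides for each query whether to answer it or to pay an expert (Madras et al., 2018; Mozannar & Sontag, 2020). Montreuil et al. (2026a) extended this to committees: a policy scores $N$ entities, and the $k$ highest-scoring ones are consulted. Their surrogate does not involve $k$, so the committee size can be chosen after training.

Their guarantee, however, weakens as $k$ and $N$ grow. Let $\mathcal R_k$ be the top-$k$ regret, $\mathcal R_\Phi$ the surrogate regret, and $M$ the expected total cost of all entities. For the logistic and exponential losses, their main theorem gives, to leading order,
$$\mathcal R_k\lesssim k\sqrt{2(N-1)\,M\,\mathcal R_\Phi}.$$
We ask how much of this deterioration comes from the analysis, how much from the surrogate, and how much is unavoidable.

We make four contributions. **(i)** For the **same surrogates**, we remove the outer factor $k$, reduce the normalizing constant, and obtain the **exact leading constant** for every convex member of the family (Theorems 4.1 and 4.2). **(ii)** We show that the one linear bound stated for this family, for the mean absolute error (MAE), fails for $2\le k\le N-1$ (Proposition 4.3). **(iii)** We prove the **linear bound** $\sum_k\mathcal R_k\le 2\mathcal R_\Phi$ for a convex and smooth surrogate computable in time $O(N\log N)$. It extends to arbitrary weights on the cardinalities and to query-dependent cardinalities (Theorem 5.4 and Corollary 6.1). **(iv)** We prove a **matching lower bound** for every choice of weights (Theorem 5.6).

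## 2 Related Work

**Learning-to-Defer.** The surrogate of Montreuil et al. (2026a) has the form used by Mao et al. (2024) for top-1 deferral. It is analyzed through $\mathcal H$-consistency bounds (Awasthi et al., 2022; Mao et al., 2023). Other recent guarantees concern $k=1$. Mao et al. (2025) obtain a linear bound with constant $N$ for a non-convex loss. Montreuil et al. (2026b) obtain a constant independent of the number of experts for a decoupled surrogate built from log losses.

**Top-$k$ Classification and Ranking.** The factor $k$ is inherited from Cortes et al. (2024), who bound each of $k$ terms by the entire surrogate regret. For the logistic loss in classification, plug-in arguments already avoid it (Lorieul et al., 2021). Splitting a ranking regret into disjoint misordered pairs goes back to Calauzènes et al. (2013). We combine that idea with the constraints satisfied by deferral weights, which is what improves the dependence on $N$. Zhu et al. (2023) observed that MAE is not consistent for all $k$ in classification.

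**Linear Consistency Bounds.** Conjugating the Bayes risk is a known way to build convex surrogates (Duchi et al., 2018; Finocchiaro et al., 2019; Nowak-Vila et al., 2020), and consistent polyhedral surrogates have linear bounds (Frongillo & Waggoner, 2021). The closest result to ours is due to Cao et al. (2025), who smooth this construction. With a tailored deterministic decoder, their Corollary 16 gives a constant equal to one plus the affine dimension of the loss vectors, which is $N$ for our targets. With a randomized decoder their constant is $1$. Sakaue et al. (2025) apply these losses to ranking. Mohri & Zhong (2026) give explicit smooth losses with linear bounds for the top-scoring output.

Our surrogate follows the recipe of Cao et al., rescaled to allow unbounded costs. What is new is its analysis under sorting, the exact constant, and the lower bound. The constant $2$ has a precedent in bipartite ranking. Sorting a tournament by degree at most doubles its regret (Balcan et al., 2008), and no deterministic reduction does better (Ailon & Mohri, 2008). The tournament inequality of Balcan et al. is the case of Theorem 5.4 with uniform weights, no smoothing, deterministic binary costs, and tournament degrees as scores.

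**Gap.** To our knowledge, the correct dependence on $k$ and $N$ was not known for the top-$k$ deferral surrogates. Nor was the best linear constant that a convex surrogate can achieve, either for one cardinality or for all of them together.

## 3 Preliminaries

**Entities and Costs.** Let $(X,Z)\sim\mathcal D$, and let $\mathcal A=\{1,\dots,N\}$ with $N\ge2$. In the one-stage regime, the entities are the labels and the experts. In the two-stage regime, entity $1$ is a base predictor $g\in\mathcal H_g$ and the others are experts. Entity $j$ has cost $\mu_j(x,z)=\alpha_j\psi(\hat a_j(x),z)+\beta_j\ge0$, a weighted prediction error plus a fee. The answers of stochastic experts are included in $Z$. Write
$$c_j(x)=\mathbb E[\mu_j(x,Z)\mid X=x],\qquad M=\sum_j\mathbb E[c_j(X)],$$
and assume $0<M<\infty$.

A policy $\pi\in\mathcal H_\pi$ produces scores $\theta=\pi(x,\cdot)\in\mathbb R^N$. The set $\Pi_k(x)$ contains the $k$ highest-scoring entities, under any fixed tie-breaking rule. The regret is zero for $k=N$, so we take $1\le k\le N-1$.

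**Definition 3.1 (Top-$k$ Deferral Loss and Surrogates; Montreuil et al., 2026a).** Let $p=\operatorname{softmax}(\theta)$ and $u\ge0$. Define
$$\ell_{\mathrm{def},k}=\sum_{j\in\Pi_k(x)}\mu_j,\qquad \Phi^u_{\mathrm{def}}=\sum_{j}\Big(\sum_{i\ne j}\mu_i\Big)\Phi^u_{01}(\theta,j),$$
where $\Phi^u_{01}(\theta,j)=(p_j^{u-1}-1)/(1-u)$ for $u\ne1$, and $\Phi^1_{01}(\theta,j)=-\log p_j$.

The values $u=0,1,2$ give the exponential, logistic and MAE losses. The members that are convex in $\theta$ are those with $u\in[0,1]$.

**Consistency.** For a loss $L$, let $\mathcal E_L$ be its risk, $\mathcal C_L$ its conditional risk, and $\mathcal U_L$ its minimizability gap. Consistency bounds compare the quantities
$$\mathcal R_L(\pi):=\mathbb E_X\Big[\mathcal C_L(\pi,X)-\inf_{\pi'\in\mathcal H_\pi}\mathcal C_L(\pi',X)\Big]=\mathcal E_L(\pi)-\mathcal E_L^*(\mathcal H_\pi)+\mathcal U_L(\mathcal H_\pi),$$
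which we call regrets. We abbreviate $\mathcal R_k=\mathcal R_{\ell_{\mathrm{def},k}}$.

We assume throughout that $\{\pi(x,\cdot):\pi\in\mathcal H_\pi\}$ is dense in $\mathbb R^N$ for every $x$. This holds for the symmetric and complete classes of earlier work. Conditional infima of continuous surrogates can then be taken over $\mathbb R^N$. Moreover, $\mathcal R_k=\mathbb E[\Delta_k(X)]$, where
$$\Delta_k(x)=\sum_{j\in\Pi_k(x)}c_j(x)-\min_{|\Pi|=k}\sum_{j\in\Pi}c_j(x).$$

The result we improve is the following.

**Theorem 3.2 (Montreuil et al., 2026a).** *Let $S=(N-1)M$, and suppose that $\Phi^u_{01}$ is $\mathcal H_\pi$-consistent for top-$k$ classification with a concave, non-decreasing function $\Gamma_u^{-1}$. Then*
$$\mathcal R_k\le k\,S\,\Gamma_u^{-1}\big(\mathcal R_{\Phi^u_{\mathrm{def}}}/S\big).$$

It is stated with $\Gamma_0(\xi)=1-\sqrt{1-\xi^2}$, with $\Gamma_1(\xi)=\frac{1+\xi}2\log(1+\xi)+\frac{1-\xi}2\log(1-\xi)$, and with $\Gamma_2(\xi)=\xi/N$.

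**Two-Stage L2D.** In this regime, $\mathcal R_k$ is the regret for a frozen $g$. Lowering one cost by $\eta$ lowers the sum of the $k$ smallest costs by at most $\eta$. The regret relative to the pair of classes $(\mathcal H_\pi,\mathcal H_g)$ is therefore at most
$$\mathcal R_k+\mathbb E\Big[c_1(X)-\inf_{g\in\mathcal H_g}c_1(X)\Big].$$
The same additive term appears in the two-stage form of Theorem 3.2. Each bound on $\mathcal R_k$ below thus applies to both regimes.

## 4 Sharp Bounds for the Cross-Entropy Family

### 4.1 Theoretical Guarantees

**Notations.** Let $m=\min\{k,N-k\}$ and $S_k=\min\{2m,N-1\}\,M$. For $u\in[0,2)$, put $\nu=1/(2-u)$. Keep $\Gamma_1$ as above, and for $u\ne1$ and $\xi\in[0,1]$ set
$$\Gamma_u(\xi)=\frac{2^{1-u}}{1-u}\big(1-f_\nu(\xi)\big),\qquad f_\nu(\xi)=\Big(\frac{(1+\xi)^\nu+(1-\xi)^\nu}{2}\Big)^{1/\nu}.$$
At $u=0$ this agrees with $\Gamma_0$. Finally, define
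$$\Lambda_u=\begin{cases}\max\{1,\frac{N-1}{2}\}^{1-u},&u\le1,\\[2pt] 2^{1-\nu}\big(\frac{N-1}{2}\big)^{1-u},&u>1,\end{cases}
\qquad
K_{u,k}=\frac{4(2-u)\,m}{(N-1)^{1-u}}\times\begin{cases}1,&k<N/2,\\ (1-\frac1N)^{2-u},&k\ge N/2.\end{cases}$$

**Theorem 4.1 (Sharp Consistency for Top-$k$ Deferral).** *Let $\pi\in\mathcal H_\pi$ and write $\mathcal R_\Phi=\mathcal R_{\Phi^u_{\mathrm{def}}}(\pi)$. For every $u\in[0,2)$,*
$$\Lambda_u\,S_k\,\Gamma_u(\mathcal R_k/S_k)\le\mathcal R_\Phi.\tag{1}$$
*For $u\in[0,1]$, we also have*
$$\mathcal R_k\le\sqrt{K_{u,k}\,M\,\mathcal R_\Phi}+16\,K_{u,k}\,\mathcal R_\Phi\,\mathbf 1\{k\ge N/2\}.\tag{2}$$

The proof is in Appendix A.1. For $u\le1$ we have $\Lambda_u\ge1$ and $S_k\le S$, and $s\mapsto s\Gamma_u(t/s)$ is non-increasing. Hence (1) implies the logistic and exponential cases of Theorem 3.2 with the factor $k$ deleted. The next result shows that the constant in (2) is exact.

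**Theorem 4.2 (Tightness).** *For every $u\in[0,2)$, $N$ and $k$, there is a sequence of single-input problems and score vectors with $M=1$, $\mathcal R_\Phi\to0$ and $\mathcal R_k^2/\mathcal R_\Phi\to K_{u,k}$. The costs are deterministic fees, so these problems occur in both regimes.*

The proof is in Appendix A.2. The table compares the leading constants $A$ in $\mathcal R_k^2\lesssim A\,M\,\mathcal R_\Phi$.

| Surrogate | Theorem 3.2 | Exact, $k<N/2$ | Exact, $k\ge N/2$ |
|---|---|---|---|
| Logistic | $2k^2(N-1)$ | $4k$ | $4(N-k)(N-1)/N$ |
| Exponential | $2k^2(N-1)$ | $8k/(N-1)$ | $8(N-k)(N-1)/N^2$ |

The gain is unbounded in $N$ even for $k=1$. For $u\in(1,2)$, the leading constant of (1) is within a factor of $K_{u,k}$ that depends only on $u$.

### 4.2 The Limits of the Family

Theorem 4.2 rules out a linear rate for $u<2$. The remaining members fail as soon as $k\ge2$.

**Proposition 4.3 (Inconsistency for $u\ge2$).** *Let $u\ge2$ and $2\le k\le N-1$. There is a single-input problem and a sequence of score vectors with $\mathcal R_{\Phi^u_{\mathrm{def}}}\to0$ and $\mathcal R_k=1$.*

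We prove this deferral analogue of the observation of Zhu et al. (2023) in Appendix A.3. It shows that the conclusion of Theorem 3.2 is false for MAE at these values of $k$. The top-$k$ classification hypothesis of that theorem does not hold for MAE. A linear rate requires a different surrogate.

## 5 A Linear Bound for All Cardinalities

### 5.1 The All-$k$ Surrogate

Fix weights $w_1,\dots,w_{N-1}\ge0$, not all zero, on the cardinalities. The main case is $w\equiv1$. Let $v_i=\sum_{k=i}^{N-1}w_k$, so that $v_1\ge\dots\ge v_N=0$. A ranking $\sigma$ places entity $\sigma(i)$ in position $i$. Its weighted top-$k$ costs add up to $\sum_iv_ic_{\sigma(i)}$. Define
$$B_w(c)=\min_\sigma\sum_iv_ic_{\sigma(i)}.$$
This function is concave, symmetric and positively homogeneous. Ranking by increasing cost is optimal for all $k$ at once. So if $\sigma$ is the ranking by decreasing score, then
$$\sum_kw_k\Delta_k=\sum_iv_ic_{\sigma(i)}-B_w(c).\tag{3}$$

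**Definition 5.1 (All-$k$ Surrogate).** For a smoothing parameter $\varepsilon\ge0$, let
$$\Phi^{w,\varepsilon}_{\mathrm{all}}(\theta,\mu)=\langle\theta,\mu\rangle+\|\mu\|_\infty\,T(\theta),$$
where
$$T(\theta)=\max_{q\in[0,1]^N}\Big\{B_w(q)+\frac\varepsilon2\sum_jq_j(1-q_j)-\langle\theta,q\rangle\Big\}.$$

**Lemma 5.2 (Properties of the Surrogate).**

1. *The surrogate is non-negative and convex in $\theta$. For $\varepsilon>0$, its gradient is $(\|\mu\|_\infty/\varepsilon)$-Lipschitz.*
2. *Its value and a subgradient can be computed in time $O(N\log N)$. For $\varepsilon=0$, with $\theta_{[1]}\ge\dots\ge\theta_{[N]}$ the sorted scores,*
$$T(\theta)=\max_{0\le i\le N}\sum_{j>i}(v_j-\theta_{[j]}).$$
3. *If $b=\mathbb E[\|\mu\|_\infty\mid X=x]>0$, its minimal conditional risk is $B_w(c)+\frac\varepsilon2\sum_jc_j(1-c_j/b)$.*

The proof is in Appendix A.4. For $\varepsilon=0$, the surrogate has the same Bayes risk as the target $\sum_kw_k\ell_{\mathrm{def},k}$. The two losses also agree whenever $\theta$ is a permutation of $v$. The constant below is therefore not the result of inflating the surrogate.

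### 5.2 Theoretical Guarantees

Consider a block of positions $\{i+1,\dots,i+n\}\subseteq\{1,\dots,N\}$ and an integer $1\le a\le n-1$. Define
$$W_{i,n,a}=\sum_{t=1}^{n-1}w_{i+t}\min\{t,n-t,a,n-a\},\qquad V_{i,n,a}=\sum_{t=1}^{n-1}w_{i+t}\Big(\min\{t,a\}-\frac{ta}{n}\Big).$$
Suppose the block holds $a$ entities of cost $0$ and $n-a$ of cost $1$. Then $W$ is the regret of its worst ordering, and $V$ is the regret of a uniformly random ordering. The two vanish together. Let
$$\kappa(w)=\max\{W_{i,n,a}/V_{i,n,a}:V_{i,n,a}>0\}.$$

**Lemma 5.3 (Values of the Constant).** *We have $2\le\kappa(w)\le N$, and $\kappa(w)=2$ if and only if $w$ is constant. If $w$ is supported on a single $k$, then $\kappa(w)=1+\max\{k,N-k\}$.*

**Theorem 5.4 (Linear Consistency for All $k$).** *For every $w$, every $\varepsilon\ge0$ and every $\pi\in\mathcal H_\pi$,*
$$\sum_{k=1}^{N-1}w_k\,\mathcal R_k(\pi)\le\kappa(w)\,\mathcal R_{\Phi^{w,\varepsilon}_{\mathrm{all}}}(\pi).$$
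*In particular, for $w\equiv1$,*
$$\sum_{k=1}^{N-1}\mathcal R_k(\pi)\le2\,\mathcal R_{\Phi^{1,\varepsilon}_{\mathrm{all}}}(\pi).\tag{4}$$

The proofs are in Appendices A.5 and A.6. Theorem 3.2 treats one cardinality at a time, at a square-root rate. Inequality (4) controls all cardinalities together at a linear rate, and its constant does not depend on $N$, the costs or the smoothing.

### 5.3 Optimality of the Constant

Multiplying a surrogate by $\lambda$ divides its linear constant by $\lambda$, so a lower bound must fix a scale. It suffices to consider costs $\mu\in\{0,1\}^N$. Every distribution $P$ of such costs arises in two-stage binary classification with stochastic experts and the $0$–$1$ loss.

**Definition 5.5 (Scale-Matched Surrogate).** Let $\Theta$ be a non-empty convex set of any dimension. Let $\Phi:\Theta\times\{0,1\}^N\to\mathbb R$ be convex in its first argument. We call $\Phi$ *scale-matched* to $w$ if the function
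$$P\mapsto\inf_{\theta\in\Theta}\mathbb E_P\Phi(\theta,\mu)-B_w(\mathbb E_P\mu)$$
is finite, and is differentiable at the uniform distribution.

Because $B_w$ is not differentiable at constant vectors, at most one positive multiple of a surrogate is scale-matched. The class contains every convex surrogate with the same Bayes risk as the target. It also contains the losses of Cao et al. (2025) for this target with a differentiable base entropy. By Lemma 5.2, it contains $\Phi^{w,\varepsilon}_{\mathrm{all}}$ for every $\varepsilon\ge0$.

**Theorem 5.6 (Matching Lower Bound).** *Let $\Phi$ be scale-matched to $w$, and let $\theta\mapsto\sigma_\theta$ be any map from $\Theta$ to rankings. Suppose that $K\ge0$ satisfies, for all $\theta$ and $P$, with $c=\mathbb E_P\mu$,*
$$\sum_iv_ic_{\sigma_\theta(i)}-B_w(c)\le K\Big(\mathbb E_P\Phi(\theta,\mu)-\inf_{\theta'}\mathbb E_P\Phi(\theta',\mu)\Big).$$
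*Then $K\ge\kappa(w)$.*

The proof is in Appendix A.7. Thus $\kappa(w)$ is the exact optimum, and neither extra score dimensions nor a more elaborate deterministic decoder can lower it. By Lemma 5.3, the constant $N$ of Cao et al. is optimal for top-1 deferral. For all cardinalities together, it is too large by a factor of $N/2$.

## 6 Top-$k(x)$: Guarantees for Adaptive Cardinalities

Top-$k(x)$ deferral chooses the committee size per query (Montreuil et al., 2026a). Inequality (4) covers every such choice.

**Corollary 6.1 (Adaptive Cardinality).** *For every $\pi\in\mathcal H_\pi$ and every measurable $\hat k:\mathcal X\to\{1,\dots,N\}$, possibly chosen after $\pi$,*
$$\mathbb E\big[\Delta_{\hat k(X)}(X)\big]\le2\,\mathcal R_{\Phi^{1,\varepsilon}_{\mathrm{all}}}(\pi).$$

This follows from (4), since $\Delta_{\hat k(x)}(x)\le\sum_{k<N}\Delta_k(x)$. The corollary compares the selected committee with the best committee of the same size. It does not assess the choice of that size.

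## 7 Conclusion

We determined the exact leading constant for the convex cross-entropy surrogates of top-$k$ deferral. We also proved a linear bound with constant $2$ for all cardinalities together, and found the optimal linear constant for every weighting. The results concern the additive deferral loss rather than voting accuracy. The two surrogate families have different minimizability gaps on restricted classes, and we have not compared them empirically.

## References

- N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.
- P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. Multi-class $\mathcal H$-consistency bounds. *NeurIPS*, 2022.
- M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72:139–153, 2008.
- M. Blondel, O. Teboul, Q. Berthet, and J. Djolonga. Fast differentiable sorting and ranking. *ICML*, 2020.
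- C. Calauzènes, N. Usunier, and P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 2013.
- Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025. arXiv:2505.09432.
- C. Cortes, A. Mao, C. Mohri, M. Mohri, and Y. Zhong. Cardinality-aware set prediction and top-$k$ classification. *NeurIPS*, 2024. arXiv:2407.07140.
- J. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the AMS*, 1957.
- J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. *NeurIPS*, 2019.
- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
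- T. Lorieul, A. Joly, and D. Shasha. Classification under ambiguity: When is average-$K$ better than top-$K$? arXiv:2112.08851, 2021.
- D. Madras, T. Pitassi, and R. Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. *NeurIPS*, 2018.
- A. Mao, M. Mohri, and Y. Zhong. Cross-entropy loss functions: Theoretical analysis and applications. *ICML*, 2023.
- A. Mao, M. Mohri, and Y. Zhong. Regression with multi-expert deferral. *ICML*, 2024.
- A. Mao, M. Mohri, and Y. Zhong. Mastering multiple-expert routing: Realizable $H$-consistency and strong guarantees for learning to defer. *ICML*, 2025.
- M. Mohri and Y. Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- Y. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Why ask one when you can ask $k$? Learning-to-defer to the top-$k$ experts. *ICLR*, 2026a. arXiv:2504.12988.
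- Y. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026b.
- H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.
- A. Nowak-Vila, F. Bach, and A. Rudi. Consistent structured prediction with max-min margin Markov networks. *ICML*, 2020.
- S. Sakaue, H. Bao, and Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086, 2025.
- D. Zhu, Y. Ying, and T. Yang. Label distributionally robust losses for multi-class classification: Consistency, robustness and adaptivity. *ICML*, 2023. arXiv:2112.14869.

## A Appendix

### A.1 Proof of Theorem 4.1

**Setup.** Fix $x$. Write $t=\Delta_k(x)$ and $C=\sum_jc_j(x)$, and let $\delta$ be the conditional surrogate regret. If $C=0$, then $t=\delta=0$. Otherwise, both regrets are homogeneous of degree one in $c$, so we normalize $C=1$. Then $t\le1$, and the conditional surrogate risk is $\sum_j\tau_j\Phi^u_{01}(\theta,j)$ with $\tau_j=1-c_j$. These weights satisfy
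$$\tau\in[0,1]^N,\qquad\sum_j\tau_j=N-1,\qquad \tau_i+\tau_j\ge1\quad(i\ne j).\tag{5}$$

For $u<2$, this risk is convex in the softmax vector $p$. It is minimized at $p_j\propto\tau_j^\nu$, in the limit if some $\tau_j=0$. Its infimum is
$$G(\tau)=\frac{\big(\sum_j\tau_j^\nu\big)^{1/\nu}-\sum_j\tau_j}{1-u}\quad(u\ne1),\qquad G(\tau)=\sum_j\tau_j\log\frac{\sum_i\tau_i}{\tau_j}\quad(u=1).$$
Let $G_2$ be the same function in two variables. For $0\le d\le s$ with $s>0$,
$$G_2\big(\tfrac s2,\tfrac s2\big)-G_2\big(\tfrac{s-d}2,\tfrac{s+d}2\big)=s\,\Gamma_u(d/s).\tag{6}$$

We have $\Gamma_u(0)=\Gamma_u'(0)=0$. Differentiating twice and using $\nu(1-u)=1-\nu$ gives
$$\Gamma_u''(\xi)=\nu\,2^{1-u}f_\nu(\xi)^{1-2\nu}(1-\xi^2)^{\nu-2}.$$
This also holds for $u=1$, where $f_1\equiv1$. So $\Gamma_u$ is convex and increasing, and $\Gamma_u(\xi)\sim\nu2^{-u}\xi^2$ as $\xi\to0$. For $u\in[0,1]$ we have $\nu\in[\frac12,1]$ and $f_\nu\le1$. The last two factors are then at least $1$, which gives
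$$\Gamma_u(\xi)\ge\nu2^{-u}\xi^2\qquad(u\in[0,1]).\tag{7}$$

**Matching the errors.** Let $\Pi^*$ be a set of $k$ entities with the largest weights $\tau_j$. Write $\Pi_k\setminus\Pi^*=\{i_1,\dots,i_l\}$ and $\Pi^*\setminus\Pi_k=\{j_1,\dots,j_l\}$. Then $l\le m$, and we may assume $l\ge1$. Put
$$s_e=\tau_{j_e}+\tau_{i_e},\qquad d_e=\tau_{j_e}-\tau_{i_e}\ge0,\qquad\text{so that}\quad\sum_ed_e=t.$$
For $e=1,\dots,l$ in turn, move the two weights of pair $e$ linearly to their mean. Call this the *averaging path*, and let $\tau'$ be its endpoint. Conditions (5) hold along the whole path. At any point of it, write $Q=\sum_j\tau_j^\nu$ and $Q_e=\tau_{i_e}^\nu+\tau_{j_e}^\nu$.

**Lemma A.1 (Pair Averaging).** *We have*
$$\delta\ge G(\tau')-G(\tau)=\sum_e\lambda_e\,s_e\,\Gamma_u(d_e/s_e),\tag{8}$$
*where $\lambda_e$ is a value taken by $(Q/Q_e)^{1-u}$ while pair $e$ moves. If $\lambda_e\ge\Lambda\ge0$ for all $e$ and $s\ge\sum_es_e$, then $\delta\ge\Lambda\,s\,\Gamma_u(t/s)$.*

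*Proof.* Let $\phi_j=\Phi^u_{01}(\theta,j)$. Since $\theta_{i_e}\ge\theta_{j_e}$, we have $\phi_{i_e}\le\phi_{j_e}$. Therefore
$$\langle\tau-\tau',\phi\rangle=\tfrac12\sum_ed_e(\phi_{j_e}-\phi_{i_e})\ge0.$$
It follows that $\langle\tau,\phi\rangle\ge\langle\tau',\phi\rangle\ge G(\tau')$, which is the inequality in (8).

Let $u\ne1$. While pair $e$ moves, both $G$ and the value of $G_2$ on that pair are functions of $Q_e$ alone. Their derivatives are $Q^{1-u}/(\nu(1-u))$ and $Q_e^{1-u}/(\nu(1-u))$. By Cauchy's mean value theorem and (6), $G$ increases by $\lambda_es_e\Gamma_u(d_e/s_e)$. For $u=1$, the increments of $G$ and $G_2$ are equal, and $\lambda_e=1$. Summing over $e$ proves (8).

The last claim is Jensen's inequality, with weight $s_e/s$ at $d_e/s_e$ and the remaining weight at $0$. $\square$

**Proof of (1).** The pairs are disjoint, so (5) gives $\sum_es_e\le n_k:=\min\{2m,N-1\}$. We now bound $\lambda_e$.

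- If $u\le1$, then $\nu\le1$, so $Q\ge N-1$. Also $Q_e\le2$ and $Q\ge Q_e$. Hence $\lambda_e\ge\Lambda_u$.
- If $u>1$, then $\nu>1$, so $Q\le N-1$ and $Q_e\ge2(s_e/2)^\nu\ge2^{1-\nu}$. Hence $\lambda_e\ge\big((N-1)2^{\nu-1}\big)^{1-u}=\Lambda_u$.

Applying Lemma A.1 and undoing the normalization gives
$$\delta\ge\Lambda_u\,n_kC\;\Gamma_u\big(t/(n_kC)\big).$$
The map $(s,t)\mapsto s\Gamma_u(t/s)$ is jointly convex. Taking expectations over $X$ and using Jensen's inequality yields (1).

**Proof of (2).** Let $u\in[0,1]$, and again normalize $C=1$. Write $K=K_{u,k}$, $K_0=4m(N-1)^{u-1}/\nu$ and $\rho=1-1/N\ge\frac12$. Apply Lemma A.1 with $\Lambda=((N-1)/2)^{1-u}$ and $s=2l$. By (7),
$$\delta\ge\frac{\nu(N-1)^{1-u}t^2}{4l}=\frac ml\cdot\frac{t^2}{K_0}.\tag{9}$$
If $k<N/2$, then $K=K_0$. In unnormalized form, (9) gives $t^2\le KC\delta$, and (2) follows from the Cauchy–Schwarz inequality.

Now let $k\ge N/2$. Then $m=N-k$ and $K=\rho^{2-u}K_0=4m\rho N^{u-1}/\nu$. We claim that
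$$\delta\ge(1-4t)\,t^2/K\qquad\text{for }t\le\tfrac14.\tag{10}$$
If $l\le m-1$, then $l/m\le1-2/N\le\rho^2\le\rho^{2-u}$, and (9) proves the claim.

If $l=m$, then $\{i_1,\dots,i_l\}$ is the whole complement of $\Pi^*$, so it contains an entity of minimal weight $\tau_{\min}$. Let $y=\max_e\tau_{j_e}$. Every $\tau_{j_e}$ is at least every $\tau_{i_{e'}}$, so $t\ge y-\tau_{\min}$. By (5), $y\ge\frac12$ and $\tau_{\min}\le\rho$. Therefore
$$\tau_{\min}\ge y(1-2t),\qquad y\le\rho+t\le\rho(1+2t).$$
Along the averaging path, all weights stay at least $\tau_{\min}$, and all matched weights stay at most $y$. Hence
$$\lambda_e\ge(N/2)^{1-u}(1-2t)^{1-\nu}\ge(N/2)^{1-u}(1-2t),\qquad\sum_es_e\le2m\rho(1+2t).$$
Lemma A.1 and (7) give $\delta\ge\frac{1-2t}{1+2t}\,t^2/K$, which implies (10).

Since $\rho^{2-u}\ge\frac14$, inequality (9) also gives $\delta\ge t^2/(4K)$ for every $t$. Use this for $t\ge\frac3{16}$. For $t\le\frac3{16}$, use (10) together with $(1-4t)(1+16t)\ge1$. In both ranges,
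$$\delta\ge\frac{t^2}{K(1+16t)}.$$
In unnormalized form, this reads $t^2\le K\delta(C+16t)$. By Cauchy–Schwarz, $\mathcal R_k^2\le K\mathcal R_\Phi(M+16\mathcal R_k)$. Solving this quadratic inequality gives (2). $\square$

### A.2 Proof of Theorem 4.2

Take a single input, with $\alpha_j=0$ and $\beta_j=c_j$. Let $t>0$ be small.

**Case $k<N/2$.** Give cost $t/k$ to entities $1,\dots,k$ and cost $0$ to entities $k+1,\dots,2k$. Give cost $t/(2k)$ to entities $2k+1,\dots,N-1$ and cost $1-(N-1)t/(2k)$ to entity $N$.

**Case $k\ge N/2$.** Give cost $\frac1N+\frac t{2m}$ to the first $m$ entities, cost $\frac1N-\frac t{2m}$ to the last $m$, and cost $\frac1N$ to the others.

In both cases $C=M=1$, and the set $\{1,\dots,k\}$ has regret $t$. There are $m$ matched pairs, each with $d_e=t/m$. Let $\tau'$ be the averaged weights, and set $\theta_j=\nu\log\tau'_j$.

Up to ties, $\{1,\dots,k\}$ is a top-$k$ set of $\theta$. The scores agree within each pair and minimize the risk for $\tau'$. Hence (8) holds with equality.

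As $t\to0$, the pair $(\lambda_e,s_e)$ tends to $\big(((N-1)/2)^{1-u},\,2\big)$ in the first case and to $\big((N/2)^{1-u},\,2(1-1/N)\big)$ in the second. Using $\Gamma_u(\xi)\sim\nu2^{-u}\xi^2$, we get
$$\delta\sim\sum_{e=1}^m\frac{\lambda_e\,\nu2^{-u}\,t^2}{m^2s_e}\sim\frac{t^2}{K_{u,k}}.$$
Finally, perturb $\theta$ so that the scores are distinct and $\Pi_k=\{1,\dots,k\}$. By continuity, this can be done while changing $\delta$ by at most $t^3$. $\square$

### A.3 Proof of Proposition 4.3

Take the deterministic costs $c=(0,\dots,0,1)$, so that $\tau=(1,\dots,1,0)$. Since $u-1\ge1$, the surrogate risk satisfies
$$\frac{N-1-\sum_{j<N}p_j^{u-1}}{u-1}\ge\frac{N-2}{u-1},$$
and it tends to this value as $p_1\to1$.

Set $\theta_N=0$ and $\theta_j=-j$ for $1<j<N$, and let $\theta_1\to\infty$. The surrogate regret tends to $0$. Entity $N$ is ranked second, so $\Pi_k$ has cost $1$. The best set of size $k\le N-1$ has cost $0$. $\square$

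### A.4 Proof of Lemma 5.2

Let $G_\varepsilon(q)=B_w(q)+\frac\varepsilon2\sum_jq_j(1-q_j)$. It is finite, concave and symmetric on $\mathbb R^N$.

**Part 1.** The function $T$ is finite and is a maximum of affine functions, so it is convex and continuous. For $\varepsilon>0$, the map $\theta\mapsto T(-\theta)$ is the conjugate of a closed $\varepsilon$-strongly convex function. Its gradient is therefore $(1/\varepsilon)$-Lipschitz. For $\mu\neq0$, the choice $q=\mu/\|\mu\|_\infty$ shows that the surrogate is at least $B_w(\mu)\ge0$. For $\mu=0$, it is zero.

**Part 2.** Relabel the entities so that $\theta$ is non-increasing. By symmetry and the rearrangement inequality, we may restrict the maximum to $0\le q_1\le\dots\le q_N\le1$. On this set, $B_w(q)=\langle v,q\rangle$.

For $\varepsilon=0$, the objective is linear, and the vertices $(0,\dots,0,1,\dots,1)$ give the stated formula. For $\varepsilon>0$, the maximizer is the Euclidean projection of $\frac12\mathbf 1+(v-\theta)/\varepsilon$ onto this set. It is computed in linear time by isotonic regression followed by clipping to $[0,1]$ (compare Blondel et al., 2020). In both cases, a maximizer $q$ gives the subgradient $\mu-\|\mu\|_\infty q$.

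**Part 3.** The conditional risk is $b\,[\langle\theta,c/b\rangle+T(\theta)]$, and $c/b\in[0,1]^N$. The choice $q=c/b$ shows that it is at least $b\,G_\varepsilon(c/b)$. Equality holds when $\theta$ is a supergradient of $G_\varepsilon$ at $c/b$. $\square$

### A.5 Proof of Lemma 5.3

For given $t$ and $a$, put $h=\min\{t,a\}$ and $h'=n-\max\{t,a\}$. The coefficient of $w_{i+t}$ is $\min\{h,h'\}$ in $W$ and $hh'/n$ in $V$. Their ratio is $n/\max\{h,h'\}\le N$, so $\kappa(w)\le N$. Any block with $n=2$ and $V>0$ has ratio $2$, so $\kappa(w)\ge2$.

For $w\equiv1$, summing over $t$ gives $W_{i,n,a}=a(n-a)$ and $V_{i,n,a}=a(n-a)/2$. Thus $\kappa(w)=2$ for constant $w$.

Conversely, for $n=3$ we have $W=w_{i+1}+w_{i+2}$. The value of $V$ is $(2w_{i+1}+w_{i+2})/3$ for $a=1$ and $(w_{i+1}+2w_{i+2})/3$ for $a=2$. If $W\le2V$ in both cases, then $w_{i+1}=w_{i+2}$.

Now let $w$ be supported on $k$. Only $t=k-i$ contributes, and it satisfies $t\le k$ and $n-t\le N-k$. Either $h=t$ or $h'=n-t$, so
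$$\frac WV\le\frac n{\min\{t,n-t\}}\le1+\max\{t,n-t\}\le1+\max\{k,N-k\}.$$
The triples $(i,n,a)=(0,k+1,1)$ and $(k-1,N-k+1,N-k)$ attain the ratios $k+1$ and $N-k+1$. $\square$

### A.6 Proof of Theorem 5.4

We first express the regret within a block through $W$ and $V$.

**Lemma A.2 (Block Identities).** *Let $I=\{i+1,\dots,i+n\}$ and $c\in\mathbb R^I$. Let $c^\uparrow$ and $c^\downarrow$ be its increasing and decreasing rearrangements, and let $q$ be the constant vector with the same mean. With $\gamma_a=c^\uparrow_{i+a+1}-c^\uparrow_{i+a}\ge0$,*
$$\langle v,c^\downarrow-c^\uparrow\rangle_I=\sum_{a=1}^{n-1}\gamma_aW_{i,n,a},\qquad\langle v,q-c^\uparrow\rangle_I=\sum_{a=1}^{n-1}\gamma_aV_{i,n,a}.$$

*Proof.* Both sides are linear in $c^\uparrow$ and vanish on constant vectors. It thus suffices to treat the vector with $a$ zeros followed by $n-a$ ones.

If $y\in\mathbb R^I$ sums to zero, summation by parts gives
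$$\langle v,y\rangle_I=\sum_{t=1}^{n-1}w_{i+t}(y_{i+1}+\dots+y_{i+t}).$$
The $t$-th partial sums of $c^\uparrow$, $c^\downarrow$ and $q$ are $(t-a)_+$, $\min\{t,n-a\}$ and $t(n-a)/n$. Subtracting the first from the other two gives $\min\{t,n-t,a,n-a\}$ and $\min\{t,a\}-ta/n$. $\square$

Fix $x$, and let $\delta$ be the conditional surrogate regret. If $b=\mathbb E[\|\mu\|_\infty\mid X=x]$ is zero, all regrets vanish. Otherwise, by homogeneity in $(c,b)$, we take $b=1$, so that $c\in[0,1]^N$. Relabel the entities so that the policy's ranking is the identity. Then $\theta_1\ge\dots\ge\theta_N$, and by Lemma 5.2,
$$\delta=\langle\theta,c\rangle+T(\theta)-G_\varepsilon(c).$$

**Pooling.** Take the greatest convex minorant of the points $(i,c_1+\dots+c_i)$ for $0\le i\le N$. Let $q_i$ be its slope on $[i-1,i]$. The minorant passes through these points at both ends and at each of its breakpoints. This has three consequences:

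- The vector $q$ is non-decreasing, so $B_w(q)=\langle v,q\rangle$.
- The positions split into consecutive blocks, on each of which $q$ equals the mean of $c$. In particular, $q\in[0,1]^N$.
- The partial sums $D_i=\sum_{j\le i}(c_j-q_j)$ are non-negative, and $D_N=0$.

**Surrogate regret.** Summation by parts gives
$$\langle\theta,c-q\rangle=\sum_{i<N}(\theta_i-\theta_{i+1})D_i\ge0.$$
By concavity, averaging within blocks cannot decrease $\sum_jc_j(1-c_j)$. Using $q$ in the maximum that defines $T$, we obtain
$$\delta\ge\langle\theta,c-q\rangle+G_\varepsilon(q)-G_\varepsilon(c)\ge\langle v,q\rangle-B_w(c).\tag{11}$$

**Target regret.** Let $c^\uparrow$ and $c^\downarrow$ be obtained by sorting $c$ within each block, and write $\kappa=\kappa(w)$. The rearrangement inequality and Lemma A.2, applied block by block, give
$$\langle v,c-c^\uparrow\rangle\le\langle v,c^\downarrow-c^\uparrow\rangle\le\kappa\,\langle v,q-c^\uparrow\rangle.$$
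Since $c^\uparrow$ is a permutation of $c$, we have $\langle v,c^\uparrow\rangle\ge B_w(c)$. Using (3), $\kappa\ge1$ and (11),
$$\begin{aligned}\sum_kw_k\Delta_k&=\langle v,c-c^\uparrow\rangle+\big(\langle v,c^\uparrow\rangle-B_w(c)\big)\\&\le\kappa\,\langle v,q-c^\uparrow\rangle+\kappa\big(\langle v,c^\uparrow\rangle-B_w(c)\big)\\&=\kappa\big(\langle v,q\rangle-B_w(c)\big)\le\kappa\,\delta.\end{aligned}$$
Taking expectations over $X$ proves the weighted bound. Inequality (4) then follows from Lemma 5.3. $\square$

### A.7 Proof of Theorem 5.6

We use the following theorem of Fan et al. (1957). For finitely many real-valued convex functions on a convex set, either some point makes all of them negative, or some convex combination of them is non-negative everywhere.

**Normalization.** Let $P_0$ be the uniform distribution on $\{0,1\}^N$, and let $F(P)=\inf_\theta\mathbb E_P\Phi(\theta,\mu)$. The function $F$ is concave. Subtracting a function of $\mu$ alone from $\Phi$ changes no regret, and it can remove any affine function of $P$ from $F$. By scale-matching, we may therefore assume that $F(P_0)=B_w(\frac12\mathbf 1)$ and
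$$F(P)=B_w(\mathbb E_P\mu)+o(\|P-P_0\|).$$
Put $P_s=(1-s)P_0+sP$. Adding a constant vector does not change the optimal ranking, so as $s\downarrow0$,
$$F(P_s)=(1-s)F(P_0)+s\,B_w(\mathbb E_P\mu)+o(s).\tag{12}$$
Concavity gives $F(P_s)\ge(1-s)F(P_0)+sF(P)$. Comparing with (12) and letting $s\downarrow0$, we obtain
$$F(P)\le B_w(\mathbb E_P\mu)\qquad\text{for every }P.\tag{13}$$

**A score that is undecided on one block.** Let $(i,n,a)$ attain $\kappa(w)$, and put $I=\{i+1,\dots,i+n\}$. Let $\bar v$ be $v$ with its entries on $I$ replaced by their mean. It is an average of permutations of $v$, so $\langle\bar v,c\rangle\ge B_w(c)$ for all $c$.

Fix $\eta>0$. Apply the theorem of Fan et al. to the functions $\theta\mapsto\Phi(\theta,\mu)-\langle\bar v,\mu\rangle-\eta$, indexed by $\mu\in\{0,1\}^N$. The second alternative would give a distribution $P$ with $F(P)\ge\langle\bar v,\mathbb E_P\mu\rangle+\eta$, contradicting (13). So there is a point $\theta_\eta$ with
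$$\Phi(\theta_\eta,\mu)<\langle\bar v,\mu\rangle+\eta\qquad\text{for all }\mu\in\{0,1\}^N.$$

There are finitely many rankings, so $\sigma_{\theta_\eta}$ equals some fixed $\sigma$ along a sequence $\eta\to0$. Define $y$ by $y_{\sigma(j)}=v_j$. Passing to the limit in the assumed bound gives, for every $P$,
$$\langle y,\mathbb E_P\mu\rangle-B_w(\mathbb E_P\mu)\le K\big(\langle\bar v,\mathbb E_P\mu\rangle-F(P)\big).$$
Apply this to $P_s$, with $P$ the point mass at $c\in\{0,1\}^N$. We have $\langle y,\frac12\mathbf 1\rangle=\langle\bar v,\frac12\mathbf 1\rangle=F(P_0)$. Using (12), dividing by $s$ and letting $s\downarrow0$ gives
$$0\le\langle y,c\rangle-B_w(c)\le K\big(\langle\bar v,c\rangle-B_w(c)\big)\qquad\text{for all }c\in\{0,1\}^N.\tag{14}$$

**The worst costs for the decoder.** First take $c_j=\mathbf 1\{j>h\}$, where $0\le h\le i$ or $i+n\le h\le N$. The right side of (14) vanishes, so $\sum_{j>h}y_j=\sum_{j>h}v_j$. Taking differences in $h$ gives $y_j=v_j$ for $j\notin I$. On $I$, the vector $y$ is therefore a rearrangement of $v$.

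Now let $c$ be $0$ before $I$ and $1$ after $I$. Within $I$, let it be $0$ at the $a$ indices with the smallest values of $y$, breaking ties arbitrarily, and $1$ at the others. Sorting $c$ within $I$ sorts it completely. Moreover, $y$ places the largest weights of the block on the entities of cost $1$. By Lemma A.2,
$$\langle y,c\rangle-B_w(c)=W_{i,n,a},\qquad\langle\bar v,c\rangle-B_w(c)=V_{i,n,a}.$$
Substituting into (14) yields $K\ge W_{i,n,a}/V_{i,n,a}=\kappa(w)$. $\square$
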